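\documentclass[reprint,amsmath,amssymb,pra,onecolumn]{revtex4-2}
\usepackage{amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\rD}{\mathrm{D}}

\begin{document}

\title{Short Proofs in the Perturbation Theory of Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grace and Guha expanded functions of a perturbed finite-dimensional quantum state, together with the entropy, relative entropy, Chernoff bound and fidelity, for perturbations that preserve or extend the support. We give short proofs of these expansions by evaluating the definition of a divided difference at a matrix. When the support grows and $f$, $xf'$ and $x^2f''$ are bounded, one further linear identity shows that the kernel block of $f(\rho)$ is $f$ of a Schur complement, up to a quadratic error. This replaces Carlsson's theory of singular matrix roots in the original argument, and it makes his formula a first-order expansion for every root. The support-extending statements need two amendments. For powers, relative entropy and the Chernoff bound, the nondegeneracy hypothesis must control the smallest eigenvalue of the kernel block of the perturbation. For entropy and relative entropy, the quadratic remainder needs a logarithmic factor. Explicit examples show that the statements fail without these amendments.
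\end{abstract}
\maketitle

\section{Introduction}

\subsection{Motivation}

In sub-diffraction imaging and covert communication one must compare states that lie close to a known state $\rho_0$, which need not have full rank. Grace and Guha~\cite{GG} developed expansions for this purpose. They first expand a matrix function $f(\rho_0+\nu)$ for small $\nu$, and then deduce expansions of four standard information measures.

When $\nu$ stays inside the support of $\rho_0$, their derivation uses the Dalecki\u{\i}--Kre\u{\i}n theorem~\cite{DK}, five trace lemmas and a long second-order calculation of the fidelity. The harder case arises when $\nu$ reaches the kernel of $\rho_0$, because $x^s$ and $\log x$ are singular at zero. There they import Carlsson's expansions of matrix roots and of the matrix modulus~\cite{Carlsson}, whose proofs use perturbed spectral projections, Gram--Schmidt corrections and a H\"older estimate. They refine the root expansion by another approximate diagonalization, and they reach the logarithm through a limit of Tsallis entropies.

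We show that the expansions of $f(\rho_0+\nu)$ in both cases follow from the scalar identity $f(x)=f(a)+f[x,a](x-a)$, where $f[x,a]$ is a divided difference. No eigenvector or spectral projection of the perturbed state is approximated, and one argument covers powers and logarithms. Beyond linear algebra, we use only the mean value theorem for divided differences, H\"older's inequality for the trace, and the nonnegativity of the relative entropy.

\subsection{Measures of quantum states}

The four measures are the von Neumann entropy, the quantum relative entropy (QRE), the quantum Chernoff bound (QCB) and the fidelity:
\begin{align*}
S(\rho)&=-\Tr[\rho\log\rho], &
D(\rho_1\|\rho_2)&=\Tr[\rho_1(\log\rho_1-\log\rho_2)],\\
\xi(\rho_1,\rho_2)&=\sup_{0\le s\le1}\xi_s(\rho_1,\rho_2), &
F(\rho_1,\rho_2)&=\norm{\sqrt{\rho_1}\sqrt{\rho_2}}_1^2 .
\end{align*}
Here $\xi_s(\rho_1,\rho_2)=-\log\Tr[\rho_1^s\rho_2^{1-s}]$. The trace norm $\norm{\cdot}_1$ satisfies $\norm{\sqrt X\sqrt Y}_1=\Tr\sqrt{\sqrt X\,Y\sqrt X}$ for $X,Y\ge0$. Logarithms are natural, $0\log0=0$, and $x^0=1$.

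\subsection{Summary of main results}

\begin{table}[tbp]
\centering
\footnotesize
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|l|l|}
\hline
 & Support-preserving, up to $O(\eps^3)$ & Support-extending & Its remainder\\
\hline\hline
$S(\rho)-S(\rho_0)$ & $-\Tr[\nu\log\rho_0]-\frac12\Tr[\nu L_{\log x}(\rho_0,\nu)]$ &
$-\Tr[L_{x\log x}(\Lambda,\nu_\rB)]-\Tr[\nu_\rD\log\nu_\rD]$ & $O(\eps^2\log\frac1\eps)$\\
\hline
$D$ & $\frac12\Tr[\Delta L_{\log x}(\rho_0,\Delta)]$ &
$\Tr[\nu_{1,\rB}-\nu_{2,\rB}]+\Tr[\nu_{1,\rD}(\log\nu_{1,\rD}-\log\nu_{2,\rD})]$ & $O(\eps^2\log\frac1{\norm{\nu_2}})$\\
\hline
$\xi$ & $\frac12\Tr[L_{\sqrt x}(\rho_0,\Delta)^2]$ &
$-\min_s\big(\Tr[s\nu_{1,\rB}+(1-s)\nu_{2,\rB}]+\Tr[\nu_{1,\rD}^s\nu_{2,\rD}^{1-s}]\big)$ & $O(\eps^2)$\\
\hline
$F-1$ & $-\frac12\Tr[\Delta L_{\sqrt x}(\rho_0^2,\Delta)]$ &
$\Tr[\nu_{1,\rB}+\nu_{2,\rB}]+2\norm{\sqrt{\nu_{1,\rD}}\sqrt{\nu_{2,\rD}}}_1$ & $O(\eps^{3/2})$\\
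\hline
\end{tabular}
\caption{The expansions of Ref.~\cite{GG}, with the remainders proved here. The states are $\rho=\rho_0+\nu$ and $\rho_i=\rho_0+\nu_i$, the largest norm of a perturbation is $\eps$, and $\Delta=\nu_1-\nu_2$. The matrix $\Lambda$ is the restriction of $\rho_0$ to its support. The subscripts B and D denote the diagonal blocks on the support and on the kernel. In the support-extending column, the QRE assumes condition~\eqref{eq:K} for $\nu_2$, and the QCB assumes it for $\nu_1$ and $\nu_2$.}
\label{tab:main}
\end{table}

The main results of Ref.~\cite{GG} are its expansions of $f(\rho)$ and $\rho^s$ (Theorems 1, 6 and 7 there) and the eight formulas in Table~\ref{tab:main}. We prove all of them, with the two amendments described below. Our theorems carry the same numbers as theirs, except that our Theorem~\ref{thm:main} is a more general statement and our Theorem~\ref{thm:power} contains their Theorems 6 and 7.

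\begin{itemize}
\item The support-preserving results hold with their original remainders. The expansion of $f(\rho)$ needs $f\in C^3$ rather than $C^6$.

\item For support-extending perturbations, Ref.~\cite{GG} assumes $\norm{\nu}^2/\norm{\nu_\rD}=O(\norm{\nu})$, where $\nu_\rD$ is the block of $\nu$ on $\ker\rho_0$. For powers, the QRE and the QCB it also assumes $\supp\nu\supseteq\ker\rho_0$, which makes $\nu_\rD$ invertible. We use these two hypotheses in the form
\begin{equation}
\nu_\rD\ge c\norm{\nu}\,I>0\quad\text{on }\ker\rho_0,\qquad\text{for a fixed }c>0.
\tag{K}\label{eq:K}
\end{equation}
They imply~\eqref{eq:K} whenever the condition number of $\nu_\rD$ stays bounded. This is so, for instance, if $\nu$ has a fixed direction or the kernel is one-dimensional. The original proof uses such a bound tacitly when it expands $x^s$ about $\nu_\rD/\norm{\nu_\rD}$. Without it, the original remainders for powers, the QRE and the QCB are false (Example~\ref{ex:K}). For each of these three we also prove a version that does not need~\eqref{eq:K}, with a Schur complement in place of $\nu_\rD$.

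\item The remainder $O(\eps^2)$ stated in Ref.~\cite{GG} for the support-extending entropy and QRE is false, even for a qubit perturbed in a fixed direction (Example~\ref{ex:log}). We prove the same formulas with an extra logarithm in the remainder, and the example attains that order.

\item The support-extending entropy and fidelity formulas need no hypothesis on $\nu_\rD$.
\end{itemize}

Section~\ref{sec:model} fixes notation and records the basic identity. Sections~\ref{sec:pres} and~\ref{sec:ext} treat the two classes of perturbations, and Section~\ref{sec:disc} comments on the scope of the method.

\section{Model for Quantum State Perturbations}
\label{sec:model}

Fix a state $\rho_0$ on an $n$-dimensional Hilbert space $\cH=\cH_+\oplus\cH_0$, where $\cH_+=\supp\rho_0$ and $\cH_0=\ker\rho_0$. Its restriction to $\cH_+$ is $\Lambda=\sum_k\lambda_k\ket{\phi_k}\bra{\phi_k}$, and we put $\lambda=\min_k\lambda_k>0$. A perturbation is an operator $\nu$ for which $\rho=\rho_0+\nu$ is a state, and we write $\nu_{kl}=\bra{\phi_k}\nu\ket{\phi_l}$. For two perturbations we write $\rho_i=\rho_0+\nu_i$ and $\Delta=\nu_1-\nu_2$.

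Let $\norm{\cdot}$ be the Hilbert--Schmidt norm. We set $\eps=\norm{\nu}$ for one perturbation and $\eps=\max(\norm{\nu_1},\norm{\nu_2})$ for two. All statements concern sufficiently small $\eps$. The threshold and the implied constants depend only on $n$ and $\rho_0$, on $c$ when~\eqref{eq:K} is assumed, and on $f$ in Theorem~\ref{thm:taylor}. In particular, they do not depend on the exponent $s\in[0,1]$.

\subsection{Operator derivatives and divided differences}

For a real function $f$, let $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$. Higher divided differences are defined recursively: $f[x,y,z]$ is the divided difference of $f[\,\cdot\,,z]$ at $x,y$, and so on. They are symmetric in their arguments. If $f$ is $C^j$ on an interval containing $x_0,\dots,x_j$, the mean value theorem gives $f[x_0,\dots,x_j]=f^{(j)}(y)/j!$ for some $y$ in that interval~\cite{deBoor}. The first two operator derivatives are
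\begin{align}
L_f(\Lambda,\nu)&=\sum_{k,l}f[\lambda_k,\lambda_l]\,\nu_{kl}\ket{\phi_k}\bra{\phi_l},\label{eq:L}\\
D_f^{[2]}(\Lambda,\nu)&=2\sum_{k,l,m}f[\lambda_k,\lambda_l,\lambda_m]\,\nu_{kl}\nu_{lm}\ket{\phi_k}\bra{\phi_m}.\label{eq:D2}
\end{align}
We take these formulas as definitions, for any positive definite matrix in place of $\Lambda$. Reading off the diagonal of Eq.~\eqref{eq:L} gives, for any function $h$,
\begin{equation}
\Tr[h(\Lambda)L_f(\Lambda,\nu)]=\sum_k h(\lambda_k)f'(\lambda_k)\nu_{kk}.
\label{eq:trace}
\end{equation}

Now evaluate $f(x)=f(a)+f[x,a](x-a)$ at $x=\rho$ and apply the result to a vector:
\begin{equation}
f(\rho)\ket v=f(a)\ket v+f[\rho,a]\,(\rho-a)\ket v .
\label{eq:basic}
\end{equation}
This holds whatever value is assigned to $f[a,a]$, so it requires no smoothness. Since $(\rho-\lambda_l)\ket{\phi_l}=\nu\ket{\phi_l}$, a special case is
\begin{equation}
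f(\rho)\ket{\phi_l}=f(\lambda_l)\ket{\phi_l}+f[\rho,\lambda_l]\,\nu\ket{\phi_l}.
\label{eq:step}
\end{equation}
This is the finite-dimensional form of the classical perturbation formula behind double operator integrals~\cite{DK,BS}.

We also need to transfer scalar continuity estimates to matrices. The argument is standard; compare Refs.~\cite{Kittaneh,Wihler}.

\begin{lemma}\label{lem:lip}
Let $X$ and $Y$ be Hermitian matrices of the same size, at most $n$, and let $\alpha,\beta\ge0$. If $\abs{f(x)-f(y)}\le\alpha+\beta\abs{x-y}$ for all eigenvalues $x$ of $X$ and $y$ of $Y$, then $\norm{f(X)-f(Y)}\le\alpha\sqrt n+\beta\norm{X-Y}$.
\end{lemma}

\begin{proof}
Take matrix elements between eigenbases $\ket{x_j}$ of $X$ and $\ket{y_k}$ of $Y$. Those of $f(X)-f(Y)$, $I$ and $X-Y$ equal $\langle x_j|y_k\rangle$ times $f(x_j)-f(y_k)$, $1$ and $x_j-y_k$, respectively. Apply the triangle inequality in $\ell^2$.
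\end{proof}

\section{Support-Preserving Perturbation Theory}
\label{sec:pres}

A perturbation is support-preserving if $\supp\nu\subseteq\cH_+$. All the states then vanish on $\cH_0$, so in this section we work on $\cH_+$, where $\rho_0=\Lambda$ is invertible. We first include a proof of the Dalecki\u{\i}--Kre\u{\i}n expansion. It is the usual iteration of the perturbation formula (compare Ref.~\cite{Peller}), which is very short in finite dimensions.

\begin{theorem}\label{thm:taylor}
If $\nu$ is support-preserving and $f$ is $C^3$ near the eigenvalues $\lambda_k$, then
\begin{equation}
f(\rho)=f(\rho_0)+L_f(\rho_0,\nu)+\tfrac12D_f^{[2]}(\rho_0,\nu)+O(\eps^3).
\end{equation}
The remainder is uniform over functions that are bounded in $C^3$ on a fixed neighborhood of the $\lambda_k$.
\end{theorem}

\begin{proof}
The eigenvalues of $\rho$ lie within $\eps$ of those of $\rho_0$. After multiplying by a fixed cutoff function, we may therefore assume that $f\in C^3(\mathbb R)$ with $f'''$ bounded. Apply Eq.~\eqref{eq:step} to $f$, then to $f[\,\cdot\,,\lambda_m]$, and then to $f[\,\cdot\,,\lambda_l,\lambda_m]$, using $\nu\ket{\phi_m}=\sum_l\nu_{lm}\ket{\phi_l}$ between the steps:
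\begin{align*}
f(\rho)\ket{\phi_m}={}&f(\lambda_m)\ket{\phi_m}+\sum_lf[\lambda_l,\lambda_m]\nu_{lm}\ket{\phi_l}
+\sum_{k,l}f[\lambda_k,\lambda_l,\lambda_m]\nu_{kl}\nu_{lm}\ket{\phi_k}\\
&+\sum_{k,l}\nu_{kl}\nu_{lm}\,f[\rho,\lambda_k,\lambda_l,\lambda_m]\,\nu\ket{\phi_k}.
\end{align*}
The last sum is $O(\eps^3)$, because third divided differences are bounded by $\sup\abs{f'''}/6$.
\end{proof}

We will use only the existence of the second-order term and never its value. This is possible because a smooth divergence is symmetric to second order, a familiar fact in information geometry~\cite{AN}.

\begin{lemma}\label{lem:sym}
Let $G(\nu_1,\nu_2)\ge0$ be defined for all small support-preserving perturbations, with $G(\nu,\nu)=0$. Suppose that $\abs{G-q}\le K\eps^3$ for a real polynomial $q$ of degree at most two. Then
\begin{equation*}
\abs{G(\nu_1,\nu_2)-G(\nu_2,\nu_1)}\le2K\eps^3 .
\end{equation*}
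\end{lemma}

\begin{proof}
The perturbations fill a neighborhood of $0$ in the real vector space of traceless Hermitian operators on $\cH_+$. Since $G$ attains its minimum value $0$ at the origin, $q$ is a positive semidefinite quadratic form. Also $q(\nu,\nu)=0$, so by the Cauchy--Schwarz inequality $q$ is unchanged when $(\nu,\nu)$ is added to its argument. Taking $\nu=-\nu_1-\nu_2$ gives $q(\nu_1,\nu_2)=q(-\nu_2,-\nu_1)=q(\nu_2,\nu_1)$.
\end{proof}

Thus $G$ equals half of its symmetrization up to $O(\eps^3)$. For the QRE and the QCB, the symmetrization is the trace of a product of two first-order differences. We treat the two entropic quantities together.

\begin{theorem}\label{thm:S}
For a support-preserving perturbation,
\begin{equation}
S(\rho)=S(\rho_0)-\Tr[\nu\log\rho_0]-\tfrac12\Tr[\nu L_{\log x}(\rho_0,\nu)]+O(\eps^3).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:D}
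For two support-preserving perturbations,
\begin{equation}
D(\rho_1\|\rho_2)=\tfrac12\Tr[\Delta L_{\log x}(\rho_0,\Delta)]+O(\eps^3).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:S} and~\ref{thm:D}]
The QRE is nonnegative and has a second-order expansion by Theorem~\ref{thm:taylor}, so Lemma~\ref{lem:sym} applies. Its symmetrization is
\begin{equation*}
D(\rho_1\|\rho_2)+D(\rho_2\|\rho_1)=\Tr[\Delta(\log\rho_1-\log\rho_2)]=\Tr[\Delta L_{\log x}(\rho_0,\Delta)]+O(\eps^3).
\end{equation*}
This proves Theorem~\ref{thm:D}. Theorem~\ref{thm:S} follows from the identity $S(\rho)=S(\rho_0)-\Tr[\nu\log\rho_0]-D(\rho\|\rho_0)$.
\end{proof}

The quadratic form here is the Bogoliubov--Kubo--Mori metric; see Refs.~\cite{LR,Rodrigues} for earlier derivations.

\begin{theorem}\label{thm:xi}
For two support-preserving perturbations and all $s\in[0,1]$,
\begin{equation}
\xi_s(\rho_1,\rho_2)=\tfrac12\Tr[L_{x^s}(\rho_0,\Delta)L_{x^{1-s}}(\rho_0,\Delta)]+O(\eps^3).
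\label{eq:xis}
\end{equation}
The leading term is largest at $s=1/2$. Hence $\xi$ and $\xi_{1/2}$ both equal $\frac12\Tr[L_{\sqrt x}(\rho_0,\Delta)^2]+O(\eps^3)$.
\end{theorem}

\begin{proof}
The function $G=1-\Tr[\rho_1^s\rho_2^{1-s}]$ is nonnegative by H\"older's inequality. By Theorem~\ref{thm:taylor}, it satisfies the hypotheses of Lemma~\ref{lem:sym} with $K$ independent of $s$. Its symmetrization is
\begin{equation*}
\Tr[(\rho_1^s-\rho_2^s)(\rho_1^{1-s}-\rho_2^{1-s})]=\Tr[L_{x^s}(\rho_0,\Delta)L_{x^{1-s}}(\rho_0,\Delta)]+O(\eps^3).
\end{equation*}
Since $\xi_s=G+O(G^2)$, Eq.~\eqref{eq:xis} follows. The trace in that equation equals $\sum_{k,l}w_s(\lambda_k,\lambda_l)\abs{\Delta_{kl}}^2$, where
\begin{equation*}
w_s(x,y)=\frac{x+y-x^sy^{1-s}-x^{1-s}y^s}{(x-y)^2}
\end{equation*}
is extended continuously to $x=y$. The inequality $x^sy^{1-s}+x^{1-s}y^s\ge2\sqrt{xy}$ gives $w_s\le w_{1/2}$. The remainder is uniform in $s$, so we may take the supremum.
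\end{proof}

This is the Chernoff metric of Ref.~\cite{Audenaert}. For the fidelity we use the positive operator that carries $\rho_1$ to $\rho_2$ by congruence, a standard tool in Bures geometry~\cite{FC,BJL}.

\begin{theorem}\label{thm:F}
For two support-preserving perturbations,
\begin{equation}
F(\rho_1,\rho_2)=1-\tfrac12\Tr[\Delta L_{\sqrt x}(\rho_0^2,\Delta)]+O(\eps^3).
\end{equation}
\end{theorem}

\begin{proof}
Define the Hermitian operator $X$ by $I-X=\rho_1^{-1/2}(\sqrt{\rho_1}\rho_2\sqrt{\rho_1})^{1/2}\rho_1^{-1/2}$. The matrices $\sqrt{\rho_1}\rho_2\sqrt{\rho_1}$ and $\rho_1^2$ differ by $O(\eps)$ and are bounded below by $\lambda^2/4$. Lemma~\ref{lem:lip}, applied to the square root, therefore gives $X=O(\eps)$. By construction, $\sqrt F=1-\Tr[\rho_1X]$ and $(I-X)\rho_1(I-X)=\rho_2$. The latter equation reads
\begin{equation*}
\Delta=X\rho_1+\rho_1X-X\rho_1X .
\end{equation*}
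Taking the trace gives $2\Tr[\rho_1X]=\Tr[\rho_1X^2]$. Multiplying by $X$ before taking the trace gives $\Tr[\Delta X]=2\Tr[\rho_1X^2]+O(\eps^3)$. Hence
\begin{equation*}
\sqrt F=1-\tfrac14\Tr[\Delta X]+O(\eps^3).
\end{equation*}
The same equation also gives $\Delta_{kl}=(\lambda_k+\lambda_l)X_{kl}+O(\eps^2)$. The divided difference of $\sqrt x$ at $\lambda_k^2,\lambda_l^2$ is $1/(\lambda_k+\lambda_l)$, so $X=L_{\sqrt x}(\rho_0^2,\Delta)+O(\eps^2)$. Substitute and square.
\end{proof}

In matrix elements, this is H\"ubner's formula for the Bures metric~\cite{Hubner}.

\section{Support-Extending Perturbation Theory}
\label{sec:ext}

Now let $\cH_0\ne0$ and let $\nu$ be any small perturbation. On $\cH_+\oplus\cH_0$ write
\begin{equation}
\nu=\begin{pmatrix}\nu_\rB&\nu_\rC\\ \nu_\rC^\dagger&\nu_\rD\end{pmatrix},\qquad
A=\Lambda+\nu_\rB,\qquad Z=A^{-1}\nu_\rC,\qquad \bar\nu_\rD=\nu_\rD-\nu_\rC^\dagger A^{-1}\nu_\rC .
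\end{equation}
Following Carlsson~\cite{Carlsson}, we work with the Schur complement $\bar\nu_\rD$. Block multiplication gives
\begin{gather}
\rho=T^\dagger(A\oplus\bar\nu_\rD)T,\qquad T=\begin{pmatrix}I&Z\\0&I\end{pmatrix},\label{eq:factor}\\
\rho\,(\ket v-Z\ket v)=\bar\nu_\rD\ket v\qquad\text{for }\ket v\in\cH_0 .\label{eq:schur}
\end{gather}
Thus $Z=O(\eps)$, $0\le\bar\nu_\rD\le\nu_\rD\le\eps I$, and $\bar\nu_\rD=\nu_\rD+O(\eps^2)$.

Let $\mu\ge0$ be the smallest eigenvalue of $\rho$, and let $d_{\min}$ be that of $\bar\nu_\rD$. Then
\begin{equation}
d_{\min}/2\le\mu\le d_{\min}\le\eps .
\label{eq:mu}
\end{equation}
The first inequality follows from Eq.~\eqref{eq:factor}, since $A\ge\eps I$ and $T^\dagger T\ge I/2$. For the second, take a unit eigenvector $\ket v$ for $d_{\min}$ and pair Eq.~\eqref{eq:schur} with $\ket v-Z\ket v$, which has norm at least $1$.

The next theorem is the main step of the paper.

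\begin{theorem}\label{thm:main}
Let $f$ be real and continuous on $[\mu,1]$. Suppose that $f$ is $C^2$ on $(\mu,1]$ and that $\abs{f(x)}$, $\abs{xf'(x)}$ and $\abs{x^2f''(x)}$ are at most $M$ there. Then
\begin{equation}
f(\rho)=\begin{pmatrix}f(\Lambda)+L_f(\Lambda,\nu_\rB)&Y\\ Y^\dagger&f(\bar\nu_\rD)\end{pmatrix}+O(M\eps^2),
\label{eq:main}
\end{equation}
where $Y=O(M\eps)$ is defined by $Y\ket v=f[\Lambda,d]\,\nu_\rC\ket v$ whenever $\bar\nu_\rD\ket v=d\ket v$. The constants depend only on $n$ and $\lambda$.
\end{theorem}

\begin{proof}
We may assume $M=1$ and $\eps\le\lambda/4$. Call a real function $g$ \emph{tame} if $g=O(1)$ on $[\mu,1]$ and $g'=O(1)$ on $[\lambda/2,1]$. A tame function satisfies $g[x,\lambda_k]=O(1)$ on $[\mu,1]$: for $x\ge\lambda/2$ use the mean value theorem, and for $x<\lambda/2$ use $\lambda_k-x\ge\lambda/2$. Equation~\eqref{eq:step} and linearity then give
\begin{equation}
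g(\rho)\ket z=g(\Lambda)\ket z+O(\eps\norm z)\qquad\text{for }\ket z\in\cH_+ .
\label{eq:tame}
\end{equation}
We apply this estimate twice.

\emph{The upper left block.} Let $g=f[\,\cdot\,,\lambda_l]$. It is bounded because $f$ is tame, and $g'(x)=f[x,x,\lambda_l]=O(1)$ on $[\lambda/2,1]$. So $g$ is tame. By Eq.~\eqref{eq:step} and the adjoint of Eq.~\eqref{eq:tame},
\begin{equation*}
\bra{\phi_k}f(\rho)\ket{\phi_l}=f(\lambda_l)\delta_{kl}+\bra{\phi_k}g(\rho)\nu\ket{\phi_l}
=f(\lambda_l)\delta_{kl}+f[\lambda_k,\lambda_l]\nu_{kl}+O(\eps^2).
\end{equation*}

\emph{The other blocks.} Let $\ket v$ be a unit eigenvector of $\bar\nu_\rD$, with eigenvalue $d\in[\mu,\eps]$. Equation~\eqref{eq:schur} says that $(\rho-d)\ket v=\rho Z\ket v$. Inserting this into Eq.~\eqref{eq:basic} gives the exact formula
\begin{equation}
f(\rho)\ket v=f(d)\ket v+g(\rho)Z\ket v,\qquad g(x)=x\,f[x,d],
\label{eq:key}
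\end{equation}
where we assign the value $0$ to $f[d,d]$. This $g$ is also tame. Indeed, for $x\ne d$,
\begin{equation*}
\abs{g(x)}\le\min(x,d)\,\abs{f[x,d]}+\abs{f(x)-f(d)}\le1+2,
\end{equation*}
by the mean value theorem and the bound $\abs{f'(y)}\le1/y$. On $[\lambda/2,1]$ we have $x-d\ge\lambda/4$, so $g'=O(1)$ by the quotient rule. Now Eq.~\eqref{eq:tame}, with $Z=O(\eps)$ and $\Lambda Z=\nu_\rC+O(\eps^2)$, turns Eq.~\eqref{eq:key} into
\begin{equation*}
f(\rho)\ket v=f(d)\ket v+f[\Lambda,d]\,\nu_\rC\ket v+O(\eps^2).
\end{equation*}
Letting $\ket v$ run over an eigenbasis of $\bar\nu_\rD$ gives the right block column of Eq.~\eqref{eq:main}. Hermiticity gives the remaining block.
\end{proof}

The vectors $\ket v-Z\ket v$ already occur in Refs.~\cite{Carlsson,CarlssonSpec}, and the use of a multiplicative perturbation such as Eq.~\eqref{eq:factor} is typical of relative perturbation theory~\cite{EI}. The step we add is Eq.~\eqref{eq:key}. There the divided difference $f[x,d]$, which may be large near the origin, appears multiplied by $x$, and the product is bounded.

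\begin{theorem}\label{thm:power}
For every small perturbation and all $s\in[0,1]$,
\begin{equation}
\rho^s=\begin{pmatrix}\Lambda^s+L_{x^s}(\Lambda,\nu_\rB)&\Lambda^{s-1}\nu_\rC\\ \nu_\rC^\dagger\Lambda^{s-1}&\bar\nu_\rD^s\end{pmatrix}
+\begin{pmatrix}O(\eps^2)&O(\eps^{1+s})\\O(\eps^{1+s})&O(\eps^2)\end{pmatrix}.
\label{eq:power}
\end{equation}
If~\eqref{eq:K} holds, then $\bar\nu_\rD^s=\nu_\rD^s+O(\eps^{1+s})$, so the lower right block of $\rho^s$ is $\nu_\rD^s+O(\eps^{1+s})$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} to $f(x)=x^s$ with $M=1$, and note that
\begin{equation*}
f[\lambda_k,d]-\lambda_k^{s-1}=\frac{d\lambda_k^{s-1}-d^s}{\lambda_k-d}=O(\eps^s).
\end{equation*}
Under~\eqref{eq:K}, both $\nu_\rD$ and $\bar\nu_\rD$ have their spectra in $[c\eps/2,\eps]$, where $f'=O(\eps^{s-1})$. They differ by $O(\eps^2)$, so Lemma~\ref{lem:lip} gives the last claim.
\end{proof}

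The version under~\eqref{eq:K} is Theorem 7 of Ref.~\cite{GG}, with the Hadamard product written out. It implies Theorem 6 there, whose remainder is $O(\eps^{\min(1+s,3s)})$. We have not used the unit trace, so by rescaling Theorem~\ref{thm:power} holds for arbitrary positive semidefinite matrices $\rho_0$ and $\rho$. Carlsson~\cite[Theorem 3.1]{Carlsson} obtained the leading terms of Eq.~\eqref{eq:power} with remainder $O(\eps^{\min(1+s,3s)})$, and he left open the form of a first-order expansion for $s\le1/3$. Equation~\eqref{eq:power} shows that his formula is such an expansion for every $s\in(0,1)$.

We now return to the four measures.

\begin{theorem}\label{thm:Sext}
For every small perturbation,
\begin{align}
S(\rho)&=S(\rho_0)-\Tr[L_{x\log x}(\Lambda,\nu_\rB)]-\Tr[\bar\nu_\rD\log\bar\nu_\rD]+O(\eps^2)\label{eq:Sbar}\\
&=S(\rho_0)-\Tr[L_{x\log x}(\Lambda,\nu_\rB)]-\Tr[\nu_\rD\log\nu_\rD]+O\big(\eps^2\log(1/\eps)\big).\label{eq:Sext}
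\end{align}
\end{theorem}

\begin{proof}
For Eq.~\eqref{eq:Sbar}, take the trace in Theorem~\ref{thm:main} with $f(x)=x\log x$ and $M=1$. Next put $\ell=\log(1/\eps)$. The function $f$ varies by $2\eps^2\ell$ on $[0,\eps^2]$, and $\abs{f'}\le1+2\ell$ on $[\eps^2,1]$. Lemma~\ref{lem:lip} with $\alpha=2\eps^2\ell$ and $\beta=1+2\ell$ gives $f(\bar\nu_\rD)=f(\nu_\rD)+O(\eps^2\ell)$.
\end{proof}

\begin{theorem}\label{thm:Dext}
If $\rho_2$ is invertible, with smallest eigenvalue $\mu_2$, then
\begin{equation}
D(\rho_1\|\rho_2)=\Tr[\nu_{1,\rB}-\nu_{2,\rB}]+\Tr[\nu_{1,\rD}(\log\nu_{1,\rD}-\log\bar\nu_{2,\rD})]+O\big(\eps^2\log(1/\mu_2)\big).
\label{eq:Dbar}
\end{equation}
If $\nu_2$ satisfies~\eqref{eq:K}, then $\rho_2$ is invertible and
\begin{equation}
D(\rho_1\|\rho_2)=\Tr[\nu_{1,\rB}-\nu_{2,\rB}]+\Tr[\nu_{1,\rD}(\log\nu_{1,\rD}-\log\nu_{2,\rD})]+O\big(\eps^2\log(1/\norm{\nu_2})\big).
\label{eq:Dext}
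\end{equation}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} to $\log\rho_2$ with $M=\log(1/\mu_2)$. By Eq.~\eqref{eq:mu}, $M\ge\log(1/\eps)\ge1$. Multiply by $\rho_1$ and take the trace. The off-diagonal blocks contribute $O(M\eps^2)$, and $\Tr[\Lambda L_{\log x}(\Lambda,\nu_{2,\rB})]=\Tr\nu_{2,\rB}$ by Eq.~\eqref{eq:trace}. Therefore
\begin{equation*}
\Tr[\rho_1\log\rho_2]=-S(\rho_0)+\Tr[\nu_{1,\rB}\log\Lambda]+\Tr\nu_{2,\rB}+\Tr[\nu_{1,\rD}\log\bar\nu_{2,\rD}]+O(M\eps^2).
\end{equation*}
By Eqs.~\eqref{eq:Sext} and~\eqref{eq:trace},
\begin{equation*}
\Tr[\rho_1\log\rho_1]=-S(\rho_0)+\Tr[\nu_{1,\rB}\log\Lambda]+\Tr\nu_{1,\rB}+\Tr[\nu_{1,\rD}\log\nu_{1,\rD}]+O(M\eps^2).
\end{equation*}
Subtracting gives Eq.~\eqref{eq:Dbar}.

Under~\eqref{eq:K} we have $\bar\nu_{2,\rD}\ge\frac c2\norm{\nu_2}I$, so $\mu_2\ge c\norm{\nu_2}/4$ by Eq.~\eqref{eq:mu}. Lemma~\ref{lem:lip} gives $\log\bar\nu_{2,\rD}=\log\nu_{2,\rD}+O(\norm{\nu_2})$. Removing the bar therefore changes the right side of Eq.~\eqref{eq:Dbar} by $O(\eps^2)$.
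\end{proof}

\begin{theorem}\label{thm:xiext}
For any two small perturbations and all $s\in[0,1]$,
\begin{equation}
\xi_s(\rho_1,\rho_2)=-s\Tr\nu_{1,\rB}-(1-s)\Tr\nu_{2,\rB}-\Tr[\bar\nu_{1,\rD}^s\bar\nu_{2,\rD}^{1-s}]+O(\eps^2).
\label{eq:xiext}
\end{equation}
If both perturbations satisfy~\eqref{eq:K}, the bars may be removed. In either form, $\xi(\rho_1,\rho_2)$ is the supremum over $s$ of the leading term, up to $O(\eps^2)$.
\end{theorem}

\begin{proof}
Multiply the expansions~\eqref{eq:power} of $\rho_1^s$ and $\rho_2^{1-s}$. Their off-diagonal blocks are $O(\eps)$ and so contribute $O(\eps^2)$ to the trace. With Eq.~\eqref{eq:trace}, the diagonal blocks give
\begin{equation*}
\Tr[\rho_1^s\rho_2^{1-s}]=1+s\Tr\nu_{1,\rB}+(1-s)\Tr\nu_{2,\rB}+\Tr[\bar\nu_{1,\rD}^s\bar\nu_{2,\rD}^{1-s}]+O(\eps^2).
\end{equation*}
The right side is $1+O(\eps)$, and taking its logarithm proves Eq.~\eqref{eq:xiext}. Under~\eqref{eq:K}, Theorem~\ref{thm:power} shows that removing the bars costs $O(\eps^{1+s}\eps^{1-s}+\eps^s\eps^{2-s})=O(\eps^2)$. All these estimates are uniform in $s$.
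\end{proof}

For the fidelity we need no expansion of $\sqrt\rho$ or of the matrix modulus, because a triangular factor can replace the square root.

\begin{theorem}\label{thm:Fext}
For any two small perturbations,
\begin{equation}
F(\rho_1,\rho_2)=1+\Tr[\nu_{1,\rB}+\nu_{2,\rB}]+2\Tr\sqrt{\sqrt{\nu_{1,\rD}}\,\nu_{2,\rD}\sqrt{\nu_{1,\rD}}}+O(\eps^{3/2}).
\end{equation}
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:factor}, $\rho_i=R_i^\dagger R_i$ with
\begin{equation*}
R_i=\begin{pmatrix}\sqrt{A_i}&\sqrt{A_i}Z_i\\0&\sqrt{\bar\nu_{i,\rD}}\end{pmatrix}.
\end{equation*}
The polar decomposition gives $R_i=U_i\sqrt{\rho_i}$ with $U_i$ unitary, so $\sqrt F=\norm{R_1R_2^\dagger}_1$. We have $Z_i=O(\eps)$ and $\sqrt{\bar\nu_{i,\rD}}=O(\eps^{1/2})$. Since $\abs{\sqrt x-\sqrt y}\le\eps+\abs{x-y}/\eps$, Lemma~\ref{lem:lip} also gives $\sqrt{\bar\nu_{i,\rD}}=\sqrt{\nu_{i,\rD}}+O(\eps)$. Hence
\begin{equation*}
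R_1R_2^\dagger=\big(\sqrt{A_1}\sqrt{A_2}\big)\oplus\big(\sqrt{\nu_{1,\rD}}\sqrt{\nu_{2,\rD}}\big)+O(\eps^{3/2}).
\end{equation*}
For the first block, H\"older's inequality gives
\begin{equation*}
\Tr\big[\sqrt{A_1}\sqrt{A_2}\big]\le\norm{\sqrt{A_1}\sqrt{A_2}}_1\le\tfrac12\Tr[A_1+A_2].
\end{equation*}
The two ends differ by $\frac12\norm{\sqrt{A_1}-\sqrt{A_2}}^2$, which is $O(\eps^2)$ by Lemma~\ref{lem:lip}. Thus
\begin{equation*}
\sqrt F=1+\tfrac12\Tr[\nu_{1,\rB}+\nu_{2,\rB}]+\norm{\sqrt{\nu_{1,\rD}}\sqrt{\nu_{2,\rD}}}_1+O(\eps^{3/2}),
\end{equation*}
and squaring completes the proof.
\end{proof}

It remains to show that the two amendments to Ref.~\cite{GG} are needed. In both examples $t\downarrow0$ and $\eps$ is comparable to $t$.

\begin{example}[The logarithm is needed]\label{ex:log}
Let $\rho_0=\diag(1,0)$ and
\begin{equation*}
\rho_1=\begin{pmatrix}1-t&t\\t&t\end{pmatrix},\qquad \rho_2=\begin{pmatrix}1-t&0\\0&t\end{pmatrix}.
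\end{equation*}
Both perturbations are invertible, have fixed directions, and satisfy~\eqref{eq:K} with $c=1/2$. Here $\bar\nu_{1,\rD}=t-t^2/(1-t)$ and $\bar\nu_{2,\rD}=t$. Since $\rho_2$ is the diagonal part of $\rho_1$, Eq.~\eqref{eq:Sbar} gives
\begin{equation*}
D(\rho_1\|\rho_2)=S(\rho_2)-S(\rho_1)=t^2\log(1/t)+O(t^2).
\end{equation*}
The leading terms of Eqs.~\eqref{eq:Sext} and~\eqref{eq:Dext} predict equal entropies and zero QRE. So neither remainder can be improved to $O(\eps^2)$.
\end{example}

A remainder of order $t^2\abs{\log t}$ also appears in Friedland and Gour's directional expansion of $\Tr[\rho\log\sigma]$ about a singular $\sigma$~\cite{FG}.

\begin{example}[The norm of $\nu_\rD$ is not enough]\label{ex:K}
Let $\rho_0=\diag(1,0,0)$ and
\begin{equation*}
\rho_1=\begin{pmatrix}1-t-2t^2&t&0\\t&2t^2&0\\0&0&t\end{pmatrix},
\end{equation*}
and obtain $\rho_2$ from $\rho_1$ by exchanging the last two basis vectors. Each $\nu_i$ is invertible and satisfies $\norm{\nu_i}^2/\norm{\nu_{i,\rD}}=O(\norm{\nu_i})$. However,
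\begin{equation*}
\nu_{1,\rD}=\diag(2t^2,t),\qquad\bar\nu_{1,\rD}=\diag\big(t^2+O(t^3),t\big).
\end{equation*}
Comparison with the barred formulas shows that three unbarred formulas fail.
\begin{itemize}
\item For $0<s<1$, Eq.~\eqref{eq:power} shows that the unbarred formula for $\rho_1^s$ has an entry with error asymptotic to $(2^s-1)t^{2s}$. The exponent $2s$ is smaller than $\min(1+s,3s)$.
\item By Eq.~\eqref{eq:Dbar}, the unbarred formula for the QRE has error asymptotic to $t\log2$.
\item With or without bars, the leading term of Eq.~\eqref{eq:xiext} is concave in $s$ and invariant under $s\mapsto1-s$, so it is largest at $s=1/2$. The unbarred formula for the QCB therefore has error asymptotic to $2(\sqrt2-1)t^{3/2}$.
\end{itemize}
\end{example}

\section{Discussion}
\label{sec:disc}

The proofs separate two steps that are intertwined in the original treatment. The first is the expansion of $f(\rho)$ in terms of the Schur complement. It follows from Eq.~\eqref{eq:key}, and for $x^s$ and $x\log x$ it holds uniformly over all nearby states, of any rank. The second is the replacement of $\bar\nu_\rD$ by $\nu_\rD$, which Lemma~\ref{lem:lip} reduces to a scalar estimate. Condition~\eqref{eq:K} enters only at this second step. When the new eigenvalues of the state have different orders of magnitude, the barred formulas are therefore the ones to use.

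Our constants depend on the dimension and on the smallest positive eigenvalue of $\rho_0$. The proofs thus do not cover states of infinite rank, such as bosonic thermal states, whose positive eigenvalues accumulate at zero.

\begin{thebibliography}{99}
\bibitem{GG} M. R. Grace and S. Guha, Perturbation theory for quantum information, arXiv:2106.05533.
\bibitem{DK} Ju. L. Dalecki\u{\i} and S. G. Kre\u{\i}n, Integration and differentiation of functions of Hermitian operators and applications to the theory of perturbations, Amer. Math. Soc. Transl. (2) \textbf{47}, 1 (1965).
\bibitem{Carlsson} M. Carlsson, Perturbation theory for the matrix square root and matrix modulus, arXiv:1810.01464.
\bibitem{deBoor} C. de Boor, Divided differences, arXiv:math/0502036.
\bibitem{BS} M. Sh. Birman and M. Solomyak, Double operator integrals in a Hilbert space, Integral Equations Operator Theory \textbf{47}, 131 (2003).
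\bibitem{Kittaneh} F. Kittaneh, On Lipschitz functions of normal operators, Proc. Amer. Math. Soc. \textbf{94}, 416 (1985).
\bibitem{Wihler} T. P. Wihler, On the H\"older continuity of matrix functions for normal matrices, J. Inequal. Pure Appl. Math. \textbf{10} (2009).
\bibitem{Peller} V. V. Peller, Multiple operator integrals and higher operator derivatives, J. Funct. Anal. \textbf{233}, 515 (2006).
\bibitem{AN} S. Amari and H. Nagaoka, \emph{Methods of Information Geometry} (American Mathematical Society, 2000).
\bibitem{LR} A. Lesniewski and M. B. Ruskai, Monotone Riemannian metrics and relative entropy on noncommutative probability spaces, J. Math. Phys. \textbf{40}, 5702 (1999).
\bibitem{Rodrigues} F. L. S. Rodrigues, G. De Chiara, M. Paternostro, and G. T. Landi, Thermodynamics of weakly coherent collisional models, arXiv:1906.08203.
\bibitem{Audenaert} K. M. R. Audenaert \emph{et al.}, Discriminating states: The quantum Chernoff bound, Phys. Rev. Lett. \textbf{98}, 160501 (2007).
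\bibitem{FC} C. A. Fuchs and C. M. Caves, Mathematical techniques for quantum communication theory, Open Syst. Inf. Dyn. \textbf{3}, 345 (1995).
\bibitem{BJL} R. Bhatia, T. Jain, and Y. Lim, On the Bures--Wasserstein distance between positive definite matrices, Expo. Math. \textbf{37}, 165 (2019).
\bibitem{Hubner} M. H\"ubner, Explicit computation of the Bures distance for density matrices, Phys. Lett. A \textbf{163}, 239 (1992).
\bibitem{CarlssonSpec} M. Carlsson, Perturbation theory for the spectral decomposition of Hermitian matrices, arXiv:1809.09480.
\bibitem{EI} S. C. Eisenstat and I. C. F. Ipsen, Relative perturbation techniques for singular value problems, SIAM J. Numer. Anal. \textbf{32}, 1972 (1995).
\bibitem{FG} S. Friedland and G. Gour, Closed formula for the relative entropy of entanglement in all dimensions, arXiv:1007.4544.
\end{thebibliography}

\end{document}
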